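# Long-Run Control with Impaired Observability: The Price of Delay Is Uncomputable, the Price of Missing Observations Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that reads its state over a network may receive it late, or not at all. We ask how much of the optimal long-run value of a finite Markov decision process (MDP) survives when the delay is arbitrarily long or the observation rate is arbitrarily low. The two impairments give opposite answers. Under delay, the limiting values are exactly the numbers in $[0,1]$ that can be computably approximated from above, and two actions and a fixed number of states realize all of them. Hence no algorithm can tell a system that keeps 99% of its value at every delay from one that eventually keeps 1%, and the delay at which a system fails has no computable bound. Under missing observations, the limiting value can be computed to any accuracy. This holds with arbitrary partial signals between observations, although at rate exactly zero the problem is a general partially observed MDP, whose value cannot be approximated. The split is also statistical: the second limit can be estimated from samples, and the first cannot.

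## 1 Introduction

Standard Reinforcement Learning (RL) lets the agent see the current state before it acts. Networked systems break this assumption in two ways: observations are delayed, and observations are lost. Chen et al. (2023) formalized both impairments for tabular MDPs and proved that the best executable policy can still be learned with polynomial regret.

A regret bound does not say whether that policy is any good. Chen et al. therefore also examined the value that is lost, and found an effect they called mysterious: for each $d$, there is an MDP that is unharmed by a delay of $d$ steps and loses half its value at $d+1$. Their example builds $d$ into time-dependent dynamics. In applications the system is fixed and the quality of the network varies. This leads to a basic question.

*Given a finite time-homogeneous MDP, can we determine the performance that remains achievable however long the delay, or however low the observation rate?*

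**Why known techniques do not apply.** For a fixed delay, the value solves a linear program on an augmented state space. Increasing the delay gives a decreasing sequence of upper bounds, with no rule for when to stop.

The classical undecidability proofs for partially observed MDPs (POMDPs) do not transfer either. In those proofs, a halting computation certifies a *high* value. Under delay, it is a *low* value that has a finite certificate, namely a bad delay. A reduction must therefore run in the opposite direction, and it must withstand an agent that eventually sees every hidden state.

For missing observations the obstacle is reversed. As the rate vanishes, the problem between two observations becomes a long-run POMDP, so the natural subroutine is itself uncomputable.

**Our results.** We answer the question for both impairments under the long-run average reward.

- For delayed observations, we characterize the limiting values as the upper computable numbers in $[0,1]$ (Theorem 4.1). The limit cannot be approximated within any constant below $1/2$, and the delay margin has no computable bound (Corollary 4.2). An arbitrarily small change of the transition probabilities that preserves their support can move the limit from nearly 1 to nearly 0 (Proposition 4.3).

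- For missing observations, we give an algorithm that approximates the limiting value and certifies a rate below which the value has settled. The limit is also continuous among models with a given support (Theorem 5.4). The main step bounds the number of observations that matter, independently of the rate (Proposition 5.3).

A late observation eventually arrives and a lost one never does, so loss might seem the harder impairment to analyze. For this question the opposite is true.

### 1.1 Related Work

State augmentation for delays goes back to Altman and Nain (1992) and Katsikopoulos and Engelbrecht (2003). Planning at a given delay is NP-hard (Walsh et al., 2007), and Lee and Jamieson (2026) determined the minimax regret. The value lost to delay has been bounded under Lipschitz assumptions (Liotet et al., 2022), and long lead times have been analyzed under structural assumptions (Bai et al., 2023). For win-or-lose games on graphs, resilience to every delay is decidable, with an exponential threshold (Klein and Zimmermann, 2016; Fränzle et al., 2023). Corollary 4.2 shows that values in MDPs admit no computable threshold.

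Missing observations at a fixed rate are studied by Chen and Liew (2023), Ryabchenko and Mou (2025) and Bovy et al. (2026). As in the first two works, we treat the behavior between two observations as a single action. The closest results to Theorem 5.4 concern revealing POMDPs. Belly et al. (2025) decide almost-sure objectives, and Asadi et al. (2025) treat value-one and approximation questions for a fixed positive revelation probability. The value-one part of Lemma 5.2 is in that line. What we add is control that is uniform as the rate vanishes.

POMDP values are inapproximable (Madani et al., 2003). We borrow two devices from the underlying work of Freivalds (1981) and Condon and Lipton (1989): counters stored in the exponents of probabilities, and repeated races between rare events. Our characterization has the same form as that of Hochman and Meyerovitch (2010) for entropies of multidimensional shifts. Our algorithm adapts the collapsing of end components (de Alfaro, 1997; Haddad and Monmege, 2018) and uses the published results collected in Theorem 3.2.

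### 1.2 MDP Preliminaries

An MDP has finite state and action sets $\mathcal S,\mathcal A$ with $S=|\mathcal S|$, a time-homogeneous kernel $P$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, and a known initial state $s_1$. Inputs to algorithms have rational entries. Policies may be randomized and history dependent. Rewards are not observed separately from states. The value of a policy is
$$V^\pi=\liminf_{H\to\infty}\frac1H\,\mathbb E^\pi\sum_{h=1}^H r(s_h,a_h).$$
If $r$ is the indicator of an absorbing state, $V^\pi$ is the probability of reaching that state.

**Notation.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\mathbf 1_F$ for the indicator of $F$. A real number is *upper computable* if it is the limit of a computable nonincreasing sequence of rationals.

## 2 Problem Formulation

### 2.1 MDPs with Delayed Observations

With delay $d\ge0$, the action $a_h$ may depend on $s_1,\dots,s_{(h-d)\vee1}$ and on earlier actions. Let $V_{\rm delay}(d)$ be the supremum of $V^\pi$ over such policies. It is nonincreasing in $d$, and we study
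$$V_{\rm delay}(\infty)=\inf_{d}V_{\rm delay}(d).$$
The *delay margin* is the least $d$ with $V_{\rm delay}(d)<V_{\rm delay}(0)/2$.

The last visible state and the actions taken since then form the state of a finite, fully observed MDP. Thus each $V_{\rm delay}(d)$ is a rational number given by a linear program (Puterman, 1994, Chapter 9). In particular, $V_{\rm delay}(\infty)$ is upper computable.

### 2.2 MDPs with Missing Observations

With observation rate $\lambda\in(0,1]$, each of $s_2,s_3,\dots$ is shown immediately with probability $\lambda$, independently of everything else. Otherwise it is lost, and the agent knows this.

We allow a more general model in which each transition also emits a signal $o$ from a finite set $\mathcal O$, according to a joint kernel $P(s',o\mid s,a)$. Signals are always seen. The case $|\mathcal O|=1$ is the observation model of Chen et al., and setting $\lambda=0$ gives an arbitrary finite POMDP.

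Let $V_{\rm miss}(\lambda)$ be the optimal value. It is nondecreasing in $\lambda$, because the agent can discard observations at random. We study
$$V_{\rm miss}(0^+)=\inf_{\lambda>0}V_{\rm miss}(\lambda).$$

## 3 Construction of Auxiliary MDPs

### 3.1 An MDP That Runs a Machine Backward

A *priced machine* is a finite directed multigraph with vertex set $Q$, a start vertex $q_0$, and an outgoing edge at every vertex. It has a vector of integer registers with initial value $x_0$, and a price $B\ge1$. Each edge $e$ carries an integer displacement $\Delta_e$ and a finite set $G_e$ of integer linear forms, called *guards*.

A *run* is a finite or infinite walk $w=e_1e_2\cdots$ from $q_0$. Its register values are $x_j=x_{j-1}+\Delta_{e_j}$. Guards never block an edge. They only charge for it:
$${\rm cost}(w)=B\sum_{j}(1+\theta)^{j-1}\sum_{\ell\in G_{e_j}}2^{-\ell(x_{j-1})}.\tag{1}$$
The parameter $\theta\in[0,1/2]$ is zero except in Proposition 4.3. Let $c_d$ be the least cost of a run of length $d$, and let $c_\infty$ be the infimum of the costs of infinite runs.

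We now build an MDP. Let $\mathcal L=\bigcup_eG_e$. Choose positive rationals $\rho,\eta$ such that, for all $\ell\in\mathcal L$ and all edges $e$,
$$\rho(1+|\mathcal L|)\le1,\qquad \rho\,2^{-\ell(\Delta_e)}\le\tfrac12,\qquad \eta B\,(1\vee2^{-\ell(x_0)})\le1.$$
The states are $Q\cup\mathcal L\cup\{\mathtt{decoy},\mathtt{idle},\mathtt{win},\mathtt{lose}\}$, and $s_1=\mathtt{idle}$. The states $\mathtt{win}$ and $\mathtt{lose}$ are absorbing, and the reward is the indicator of $\mathtt{win}$. The actions are $\mathtt{reset}$, $\mathtt{commit}$, and the edges of the machine. From a nonabsorbing state, all probability not assigned below goes to $\mathtt{idle}$.

| Action | From | To | Probability |
|---|---|---|---|
| $\mathtt{reset}$ | any nonabsorbing state | $Q\cup\{\mathtt{decoy}\}$ | uniform |
| edge $e:q\to q'$ | $q'$ | $q$ | $\rho$ |
| | $q'$ | each $\ell\in G_e$ | $\rho$ |
| | $\ell\in\mathcal L$ | $\ell$ | $\rho(1+\theta)2^{-\ell(\Delta_e)}$ |
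| | $\mathtt{decoy}$ | $\mathtt{decoy}$ | $\rho$ |
| $\mathtt{commit}$ | $q_0$ | $\mathtt{win}$ | $\eta$ |
| | $\ell\in\mathcal L$ | $\mathtt{lose}$ | $\eta B2^{-\ell(x_0)}$ |
| | $\mathtt{decoy}$ | $\mathtt{lose}$ | $\eta B$ |

The decoy makes it dangerous to commit before the outcome of the reset is visible. So the agent must fill $d$ steps, and it can do so usefully only by playing a run in reverse. The cost of that run becomes its odds of losing.

**Proposition 3.1.** *In this MDP, for every $d\ge0$,*
$$\frac1{1+c_d}\le V_{\rm delay}(d)\le\frac1{1+(c_d\wedge B)}.$$
*Moreover, $c_d$ increases to $c_\infty$.*

Appendix A.1 contains the proof.

### 3.2 The MDP Between Two Observations

A *plan* is a map $\sigma:\mathcal O^*\to\mathcal A$. Without signals it is simply an infinite action sequence. Let $\mathbb E_s^\sigma$ refer to following $\sigma$ from $s$ while ignoring state observations. For $u:\mathcal S\to\mathbb R$, define
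$$K_\lambda u(s,\sigma)=\sum_{t\ge1}\lambda(1-\lambda)^{t-1}\,\mathbb E_s^\sigma u(s_{t+1}),\qquad \Psi_\lambda u(s)=\max_\sigma K_\lambda u(s,\sigma),$$
$$g_\lambda(s)=\max_\sigma\sum_{t\ge1}\lambda(1-\lambda)^{t-1}\,\mathbb E_s^\sigma r(s_t,a_t).$$
Thus $K_\lambda u$ is the mean of $u$ at the next observed state. The maxima exist because the sums are continuous on the compact space of plans. The operator $\Psi_\lambda$ is monotone, positively homogeneous, and nonexpansive in the supremum norm.

Let $\Sigma_m$ be the finite set of plans implemented by deterministic automata with at most $m$ states. We use the following known result.

**Theorem 3.2** (Rosenberg et al., 2002; Venel and Ziliotto, 2016; Chatterjee et al., 2022). *For every $f:\mathcal S\times\mathcal A\to[0,1]$ and every state $s$,*
$$\lim_{\lambda\downarrow0}\max_\sigma\sum_{t\ge1}\lambda(1-\lambda)^{t-1}\mathbb E_s^\sigma f(s_t,a_t)=\sup_m\max_{\sigma\in\Sigma_m}\lim_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E_s^\sigma f(s_t,a_t).$$

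The first two papers show that the limit exists and equals the long-run value of the POMDP. The third shows that finite memory approaches this value.

Define $g^{(m)}$ and $\Psi^{(m)}u$ as the maximum over $\Sigma_m$ on the right, for $f=r$ and for $f(s,a)=\mathbb E[u(s')\mid s,a]$ respectively. For $u\in[0,1]^{\mathcal S}$, Theorem 3.2 gives common limits
$$g_0=\lim_{\lambda\downarrow0}g_\lambda=\sup_mg^{(m)},\qquad \Psi_0u=\lim_{\lambda\downarrow0}\Psi_\lambda u=\sup_m\Psi^{(m)}u.\tag{2}$$

For $g\in[0,1]^{\mathcal S}$, let $U_\lambda g$ be the increasing limit of $u_0=g$, $u_{j+1}=g\vee\Psi_\lambda u_j$. It is the least function $u$ with
$$u\ge g\quad\text{and}\quad\Psi_\lambda u\le u.\tag{3}$$
It is also the value of a stopping problem: the agent may stop whenever it sees the state $s$ and collect $g(s)$, and it collects zero if it never stops. Indeed, each $u_j$ is attained by a policy, while (3) makes $U_\lambda g$ a supermartingale along the observed states under every policy. In particular, $U_\lambda g$ is nondecreasing in $\lambda$.

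**Proposition 3.3.** *For every $\lambda\in(0,1]$,*
$$U_\lambda g_0(s_1)\le V_{\rm miss}(\lambda)\le U_\lambda g_\lambda(s_1).$$

Appendix A.2 contains the proof.

## 4 Delayed Observations and the Limiting Value

### 4.1 Characterization of the Limit

Section 2.1 showed that the limit is upper computable. There is no other constraint on it.

**Theorem 4.1 (Universality of delay).** *There are an absolute constant $S_0$ and an algorithm with the following property. The input is a rational $\epsilon\in(0,1/2)$ and a program listing rationals $1-\epsilon\ge v_1\ge v_2\ge\dots\ge\epsilon$. The output is a rational MDP with $S_0$ states and two actions, whose reward is the indicator of an absorbing state, such that*
$$V_{\rm delay}(0)=1\qquad\text{and}\qquad V_{\rm delay}(\infty)=\lim_jv_j.$$
*Consequently, a number in $[0,1]$ equals $V_{\rm delay}(\infty)$ for some rational MDP if and only if it is upper computable.*

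**Corollary 4.2.** *Consider rational MDPs with $S_0$ states and two actions, and fix a rational $\epsilon\in(0,1/2)$.*

1. *No algorithm distinguishes those with $V_{\rm delay}(d)\ge1-\epsilon$ for all $d$ from those with $V_{\rm delay}(d)\le\epsilon$ for all large $d$.*
2. *No computable function of the description length bounds all finite delay margins.*
3. *For one such MDP, $V_{\rm delay}(\infty)$ is an uncomputable real number.*

The proofs are in Appendices B.1–B.3. We add three comments.

**Proof sketch.** By Proposition 3.1, we must prescribe $c_\infty$. A guard that is nearly tight has a constant cost, so exact zero tests would make every infinite run infinitely expensive. We instead give the guards a slowly growing slack, and store each counter as a ratio of two exponentially growing registers. Both the guard costs and the relative errors are then summable. Every loop is guarded, so the agent cannot stall. Kleene's recursion theorem lets the simulated program subtract the residual guard costs, which gives the limit exactly.

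**Other delay models.** If time-stamped observations have exogenous random delays between $d$ and $D$, the value lies between $V_{\rm delay}(D)$ and $V_{\rm delay}(d)$. The same limit therefore appears whenever delays are bounded and their minimum grows. The effect does not rely on precise timing.

**Role of the horizon.** The good policies in our construction need time exponential in $d$ to reach the goal. The theorem concerns the long-run value. At a fixed horizon there are only finitely many delays to examine.

### 4.2 Sensitivity to the Model

An agent with unlimited computation still cannot learn the limit from data.

**Proposition 4.3.** *For every rational $\epsilon\in(0,1/2)$ there are MDPs $M_\theta$, $\theta\in[0,1/2]$, with a common reward, a common transition support, and transition probabilities affine in $\theta$, such that $V_{\rm delay}(\infty)=1-\epsilon$ in $M_0$ and $V_{\rm delay}(\infty)\le\epsilon$ in every other $M_\theta$.*

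Appendix B.4 contains the proof. For any fixed number of sampled transitions, the laws of the data under $M_0$ and $M_\theta$ become indistinguishable as $\theta\downarrow0$. No sample size suffices to estimate the limit, even if the support is known and the positive probabilities are bounded below.

## 5 Missing Observations and the Limiting Value

### 5.1 A Rate-Independent Bound on the Observations That Matter

In the MDP of Section 3.1, $V_{\rm miss}(\lambda)=1$ for every $\lambda>0$. The agent resets until it happens to see $q_0$, and then commits. More generally, an agent with rare but fresh observations can wait to see the state just before a risky action. The next lemma makes this precise.

Call $(s,\sigma)$ an *exit* of $C\subseteq\mathcal S$ if $s\in C$ and the **first** action of $\sigma$ leaves $C$ from $s$ with positive probability.

**Lemma 5.1 (Exit principle).** *Let $u=U_\lambda g$, and let $C\subseteq\mathcal S$ be nonempty. Then*
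$$\max_Cu\le\max_Cg\ \vee\max_{(s,\sigma)\text{ an exit of }C}K_\lambda u(s,\sigma),$$
*where the last term is omitted if $C$ has no exit.*

Let $p$ be the smallest positive entry of $P$, and put
$$\beta=(p/2)^{2^S},\qquad\delta=\beta^S.$$

**Lemma 5.2.** *For each nonempty $F\subseteq\mathcal S$, one can compute a set $Y(F)\supseteq F$ from the support of $P$, so that the following hold for all $0<\lambda\le1/2$.*

1. *$U_\lambda\mathbf 1_F=1$ on $Y(F)$, and $U_\lambda\mathbf 1_F\le1-\beta^{S-1}$ elsewhere.*
2. *Write $s\sim s'$ if $s\in Y(\{s'\})$ and $s'\in Y(\{s\})$. This is an equivalence relation, and every $U_\lambda g$ is constant on its classes. For distinct classes $C,C'$, either $U_\lambda\mathbf 1_{C'}\le1-\delta$ on $C$, or $U_\lambda\mathbf 1_C\le1-\delta$ on $C'$.*
3. *Every exit $(s,\sigma)$ of a class $C$ satisfies $K_\lambda\mathbf 1_C(s,\sigma)\le1-\delta$.*

Moving within a class costs only time, so we treat it as free. For an operator $\Phi$ and a payoff $g$, define $W^n[\Phi,g]$ by
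$$W^0=0,\qquad W^{j+1}(s)=\max_{s'\sim s}\big(g(s')\vee\Phi W^j(s')\big).$$

**Proposition 5.3.** *For all $0<\lambda\le1/2$, $g\in[0,1]^{\mathcal S}$ and $n\ge1$,*
$$0\le U_\lambda g-W^n[\Psi_\lambda,g]\le\frac{S^2}{\delta^2n}.$$

The three statements are proved in Appendices C.1–C.3. The important feature is that the error does not depend on $\lambda$.

### 5.2 Computing the Limit

The algorithm combines lower bounds from finite-memory plans with upper bounds from positive rates.

> **Algorithm 1: Limiting value under missing observations**
>
> 1. **Input:** a rational model and a rational $\epsilon>0$.
> 2. Compute the classes of $\sim$ and set $n=\lceil3S^2/(\delta^2\epsilon)\rceil$.
> 3. **For** $m=2,3,\dots$:
>    - Compute $\underline v=W^n[\Psi^{(m)},g^{(m)}](s_1)$ exactly.
>    - Compute a rational $\overline v$ with $0\le\overline v-W^n[\Psi_{1/m},g_{1/m}](s_1)\le\epsilon/3$.
>    - If $\overline v-\underline v\le2\epsilon/3$, **return** $\underline v$ and $\hat\lambda=1/m$.

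**Theorem 5.4 (Computability under missing observations).** *For every finite model of Section 2.2, the following hold.*

1. *On rational inputs, Algorithm 1 halts, and its output satisfies*
$$\underline v\le V_{\rm miss}(0^+)\le V_{\rm miss}(\lambda)\le\underline v+\epsilon\qquad\text{for all }0<\lambda\le\hat\lambda.$$
2. *Among kernels with a given support, $V_{\rm miss}(0^+)$ is a continuous function of $P$.*

Appendix C.4 contains the proof. We note some consequences.

**General POMDPs.** Every finite POMDP has a computable limiting value when its state is revealed at a vanishing rate. This is so even though the quantities $g_0$ and $\Psi_0$ that describe the limit cannot in general be approximated by any algorithm.

**Estimation from samples.** Fix the spaces, the reward and $p_0>0$. The kernels whose positive entries are at least $p_0/2$ form finitely many compact sets, one for each support. The limit is uniformly continuous on each. If the true positive entries are at least $p_0$, then with enough draws from each $P(\cdot\mid s,a)$, the empirical kernel is close to $P$ and has the same support with high probability. The plug-in estimate thus achieves any given accuracy and confidence with one sample size for the whole class. Proposition 4.3 rules this out for delay.

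**Both impairments together.** Fix a delay and let the rate vanish. The limit is computable, by Theorem 5.4 applied to the augmented MDP. Now fix a positive rate and let the delay grow. Proposition 3.1 still holds, because the agent can discard every attempt whose first observation is lost. That limit is therefore uncomputable.

## 6 Conclusion

We have determined what can be known about the long-run value of a finite MDP under arbitrarily severe delay or loss. Under delay, every upper computable value occurs, and neither computation nor data can locate it in general. Under missing observations, the limit is computable and stable, because the risk of an exit is bounded below independently of the rate. Our proof gives no explicit bound on the running time of Algorithm 1, and the exact complexity of that problem remains open.

## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 3.1

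**One attempt.** Suppose $e_n,\dots,e_1,\mathtt{commit}$ are played from a nonabsorbing state $s$. Edge actions enter $Q$ only from $Q$. Hence winning is possible only if $w=e_1\cdots e_n$ is a run and $s$ is its last vertex. In that case the winning probability is $\eta\rho^n$.

To lose from this state, the process must stay in $Q$ for $n-j$ steps, move to some $\ell\in G_{e_j}$, stay there under $e_{j-1},\dots,e_1$, and then move to $\mathtt{lose}$. By linearity of $\ell$, this has probability
$$\rho^{n-j}\cdot\rho\cdot\big(\rho(1+\theta)\big)^{j-1}2^{-\ell(x_{j-1}-x_0)}\cdot\eta B2^{-\ell(x_0)}.$$
Summing over $j$ and $\ell$ gives
$$\mathbb P(\text{win})=\eta\rho^n,\qquad\mathbb P(\text{lose})=\eta\rho^n\,{\rm cost}(w).\tag{4}$$
From $\mathtt{decoy}$, the same actions lose with probability $\eta\rho^nB$.

**Lower bound.** Take a run $e_1\cdots e_d$ of cost $c_d$. In each round the agent resets and plays $e_d,\dots,e_1$. It then sees the state produced by the reset, and commits if that state is the last vertex of the run. In either case it starts another round.

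By (4), each round before absorption wins with a fixed positive probability and loses with $c_d$ times that probability. The agent eventually wins with probability $1/(1+c_d)$.

**Upper bound.** By conditioning on its private randomness, we may take the policy to be deterministic. Fix $h$, let $t=(h-d)\vee1$, and condition on $s_1,\dots,s_t$. This fixes $a_t,\dots,a_h$, and the states after time $t$ evolve under those fixed actions.

We claim that the conditional probability of entering $\mathtt{lose}$ at step $h$ is at least $c_d\wedge B$ times that of entering $\mathtt{win}$. Assume the latter is positive, so that $a_h=\mathtt{commit}$.

- If $a_t,\dots,a_{h-1}$ are all edges, then $s_t\in Q$. Hence $t>1$, there are exactly $d$ edges, and (4) gives a ratio of at least $c_d$.
- Otherwise, the last nonedge action among them is $\mathtt{reset}$, since a commit would leave the process idle or absorbed. After this reset, $\mathtt{decoy}$ is as likely as each vertex, and only one vertex can lead to a win. The ratio is at least $B$.

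Taking expectations and summing over $h$ gives $\mathbb P(\text{lose})\ge(c_d\wedge B)\,\mathbb P(\text{win})$. The two probabilities sum to at most one, which proves the bound.

**The limit.** Costs are nonnegative, so $c_d$ is nondecreasing and at most $c_\infty$. Suppose $c=\sup_dc_d$ is finite. The finite runs of cost at most $c$ form an infinite, finitely branching tree. By König's lemma it has an infinite branch, whose cost is at most $c$. Thus $c_\infty=c$. ∎

### A.2 Proof of Proposition 3.3

For the lower bound, take a policy that stops after a bounded number of observations. On stopping at $s$, let it follow forever a plan that attains $g^{(m)}(s)$. By dominated convergence, its long-run value is the expectation of $g^{(m)}$ at the stopping state. Optimizing over such policies and letting $m\to\infty$ gives $V_{\rm miss}(\lambda)\ge U_\lambda g_0(s_1)$.

For the upper bound, let $1=\tau_1<\tau_2<\cdots$ be the observation times, and let $u=U_\lambda g_\lambda$. Given its private randomness and its history at $\tau_j$, any policy follows a plan until $\tau_{j+1}$. This epoch lasts at least $t$ steps with probability $(1-\lambda)^{t-1}$. Its expected total reward is therefore at most
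$$\lambda^{-1}\mathbb E\,g_\lambda(s_{\tau_j})\le\lambda^{-1}u(s_1).$$
Take $N=\lceil\lambda H\rceil$. The first $N$ epochs have total length $\tau_{N+1}-1$, with mean at least $H$ and variance at most $N/\lambda^2$. The expected number of the first $H$ steps that they miss is at most $\sqrt N/\lambda$. Hence
$$\mathbb E\sum_{h=1}^Hr(s_h,a_h)\le\frac{Nu(s_1)+\sqrt N}{\lambda}.$$
Divide by $H$ and let $H\to\infty$. ∎

## Appendix B. Proofs for Section 4

### B.1 Simulating a Counter Machine

Let $\mathcal E_0,\mathcal E_1,\dots$ be a standard enumeration of the computably enumerable subsets of $\mathbb N^2$, where $0\in\mathbb N$, and put
$$\alpha_k=\sum_{(i,j)\in\mathcal E_k}2^{-j}.$$
Counter machines simulate Turing machines (Minsky, 1967). We may therefore fix one deterministic machine with nonnegative counters $n_1,\dots,n_I$ and three kinds of instruction:

- increment a counter;
- branch on whether a counter is zero, and decrement it if it is not;
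- *emit*, which leaves the counters unchanged.

Started with $n_2=k$ and the other counters zero, this machine runs forever. It emits once for each $(i,j)\in\mathcal E_k$, with $n_1=j$, and at no other time. Write $n_i(t)$ for the counters after $t$ instructions, and set $n_0(t)=0$.

Given $\epsilon$, choose integers $b$ and $z$ with
$$B=2^b\ge1/\epsilon,\qquad z\ge2(I+1),\qquad6B2^{-z}\le\epsilon.$$
The priced machine has registers $X_0,\dots,X_I,T,Z,J$. The intended value of $X_i$ after $t$ instructions is
$$X_i^*(t)=28z\cdot16^t\cdot4^{n_i(t)}.$$
Initially $X_i=X_i^*(0)$, $T=0$, $Z=z$ and $J=b$.

A *transfer* $(R\to R',\mu)$ is a vertex with two outgoing edges:

- a self-loop with guard $Z+R$, which subtracts 1 from $R$ and adds $\mu$ to $R'$;
- a closing edge with guard $Z-R$, which adds 1 to $Z$ and moves on.

Each instruction is simulated by a *stage*. The stage begins with an instruction edge:

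| Instruction edge | Guard | Intended counter change |
|---|---|---|
| increment $n_i$ | none | $\Delta n_i=1$ |
| branch on $n_i$, zero case | $2X_0-X_i$ | none |
| branch on $n_i$, positive case | $X_i-2X_0$ | $\Delta n_i=-1$ |
| emit | $J$ | none |

Unlisted changes $\Delta n_i$ are zero. The instruction edge adds $\Delta n_1$ to $J$ and changes no other register. It is followed, for $i=0,\dots,I$ in turn, by the two transfers
$$(X_i\to T,1),\qquad(T\to X_i,\mu_i),\qquad\text{where }\mu_i=4^{2+\Delta n_i}.$$
The last closing edge leads to the next instruction. The graph, displacements and guards do not depend on $k$ or $\epsilon$.

Call a run *legal* if all its guard values are positive. By (1), an illegal run costs at least $B$.

**Lemma B.1.** *A legal run follows the true computation, and each of its transfers has a computably bounded length. After $t$ stages, $|T|\le Z$, $J=b+n_1(t)$, and*
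$$\left|\frac{X_i}{X_i^*(t)}-1\right|\le\frac6{28}\sum_{j<t}\frac{j+1}{16^j}<\frac14\qquad(0\le i\le I).\tag{5}$$
*If the next instruction is a branch, the guard on the correct edge is at least $7z\,16^t$.*

*Proof.* The last inequality in (5) holds because $\frac6{28}(16/15)^2<\frac14$. We use induction on $t$. The register claims hold at $t=0$. Assume them after $t$ stages.

Suppose the next instruction branches on $n_i$. If $n_i(t)=0$, then
$$2X_0-X_i\ge\left(\tfrac32-\tfrac54\right)28z\,16^t=7z\,16^t.$$
If $n_i(t)\ge1$, then
$$X_i-2X_0\ge\left(3-\tfrac52\right)28z\,16^t\ge7z\,16^t.$$
The two guards are negatives of each other, so only the correct edge is legal. In particular, $J$ is updated correctly.

Throughout stage $t+1$, we have $Z\le z+2(I+1)(t+1)\le\bar Z$, where $\bar Z=2z(t+1)$. A legal transfer that starts with $R\ge-Z$ loops at most $R+Z$ times and closes with $|R|\le Z$. This applies to both transfers for $X_i$: the register $X_i$ starts positive, and the first transfer does not decrease $T$.

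Let $X,T$ be the values before these two transfers. Let $X'$ be what the first leaves in $X_i$, and $T'$ what the second leaves in $T$. The final value of $X_i$ is
$$X''=X'+\mu_i(T+X-X'-T').$$
Since $|X'|,|T|,|T'|\le\bar Z$, we get $|X''-\mu_iX|\le3\mu_i\bar Z$. Also $X_i^*(t+1)=\mu_iX_i^*(t)$. The relative error therefore grows by at most
$$\frac{3\bar Z}{X_i^*(t)}\le\frac{6(t+1)}{28\cdot16^t},$$
which completes the induction. ∎

Take $\theta=0$. By Lemma B.1, an infinite legal run completes infinitely many stages. Each emission costs $B2^{-J}=2^{-n_1}$, so its emissions cost exactly $\alpha_k$ in total. Call the cost of all other guards the *overhead*. Let $\Gamma_k$ be the infimum of the overhead over infinite legal runs.

**Lemma B.2.** *Infinite legal runs exist, $0\le\Gamma_k\le\epsilon$, and $\Gamma_k$ can be computed from $k$ and $\epsilon$ to any accuracy.*

*Proof.* Take any legal run with exactly $t$ stages, where $t=0$ is allowed. Extend it by always choosing the correct instruction edge and running each transfer until $R=0$.

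This is possible because each transfer starts with $R>0$. For the second transfer of a pair in stage $j+1$, use
$$T+X_i\ge21z\,16^j-2z(j+1)>0.$$
All guards in the extension are positive, so Lemma B.1 continues to apply, stage by stage.

A transfer in the extension with slack $Z$ costs at most $B2^{-Z}(1+\sum_{R\ge1}2^{-R})=2B2^{-Z}$. Successive transfers have distinct slacks, all at least $z+t$. Together they cost at most $4B2^{-z-t}$. A branch in stage $j+1$ has guard at least $7z\,16^j\ge z+j$, so the new branches cost at most $2B2^{-z-t}$.

Let $\Gamma_k^{(t)}$ be the least overhead of a legal run with exactly $t$ stages. By Lemma B.1, it is a rational number found by finite search. We have shown that
$$\Gamma_k^{(t)}\le\Gamma_k\le\Gamma_k^{(t)}+6B2^{-z-t}.$$
This proves computability, and $t=0$ gives $\Gamma_k\le\epsilon$. ∎

### B.2 Proof of Theorem 4.1

**Prescribing the cost.** Let $v=\lim_jv_j$ and $c=1/v-1$. Then $\epsilon<c<B$, and $1/v_j-1$ increases to $c$. By Lemma B.2, for every $k$ the number $c-\Gamma_k$ is positive, and we can list rational lower bounds that converge to it, uniformly in $k$.

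Round these bounds down to dyadic rationals with increasing precision, replace negative values by zero, and take running maxima. Each increment is a finite sum of terms $2^{-j}$ with $j\ge0$. Enumerate one pair $(i,j)$ per term, using a fresh $i$ each time. This defines a total computable function $f$ with
$$\alpha_{f(k)}=c-\Gamma_k\qquad\text{for every }k.$$
Kleene's recursion theorem states that, from an index of a total computable $f$, one can compute a $k$ with $\mathcal E_k=\mathcal E_{f(k)}$ (Soare, 1987, Chapter II). For this $k$, we have $\alpha_k+\Gamma_k=c$.

Infinite legal runs thus have infimum cost $c$, while illegal runs cost at least $B>c$. So $c_\infty=c$. Proposition 3.1 now gives $V_{\rm delay}(d)=1/(1+c_d)$ for every $d$. Hence $V_{\rm delay}(0)=1$ and $V_{\rm delay}(\infty)=v$.

**Two actions.** Encode the actions as binary words of a common length $L$, and read unused words as $\mathtt{reset}$. Let each nonabsorbing state also record the bits read so far, and perform the original transition on the last bit.

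With delay $Ld$, an agent that is spelling its $j$-th action sees exactly the original states $s_1,\dots,s_{(j-d)\vee1}$ and its own bits. The new value at delay $Ld$ therefore equals the old value at delay $d$. By monotonicity the limits agree. The number of states is an absolute constant $S_0$.

**The characterization.** Necessity was shown in Section 2.1. The values 0 and 1 are realized trivially. For an upper computable $v\in(0,1)$, choose a rational $\epsilon<v\wedge(1-v)$, cap the approximating sequence at $1-\epsilon$, and apply the construction. ∎

### B.3 Proof of Corollary 4.2

Given a Turing machine, let $v_j=1-\epsilon/2$ if it has not halted within $j$ steps, and $v_j=\epsilon/2$ otherwise. Apply Theorem 4.1 with parameter $\epsilon/2$. If the machine never halts, then $V_{\rm delay}(d)\ge1-\epsilon$ for every $d$. If it halts, then $V_{\rm delay}(d)\le\epsilon$ for all large $d$. This proves item 1.

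Suppose finite delay margins had a computable bound. We could compute the value at that delay and compare it with $1/2$, which would decide halting. This proves item 2.

For item 3, take $v=3/4-\sum_k4^{-k}$, where $k\ge1$ ranges over the indices of halting machines. This number is upper computable and lies in $(0,1)$. Approximating it to arbitrary accuracy would decide halting. ∎

### B.4 Proof of Proposition 4.3

Let $M_0$ be the MDP of Theorem 4.1 for the constant sequence $v_j=1-\epsilon$. Let $M_\theta$ come from the same priced machine and the same $\rho,\eta$, with parameter $\theta$. Since $\rho(1+\theta)2^{-\ell(\Delta_e)}\le3/4$, the support does not depend on $\theta$.

Fix $\theta>0$ and an infinite legal run. By Lemma B.1, the first transfer of stage $t+1$ loops at least $21z\,16^t-2z(t+1)\ge16^t$ times. Its closing guard is at most $4z(t+1)$. That edge alone contributes at least
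$$(1+\theta)^{16^t}\,2^{-4z(t+1)}$$
to (1), and this tends to infinity with $t$. So infinite legal runs have infinite cost, and illegal runs cost at least $B$. Proposition 3.1 gives $V_{\rm delay}(\infty)\le1/(1+B)\le\epsilon$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 5.1

Let $c$ be the right-hand side. Define $u'=u\wedge c$ on $C$ and $u'=u$ elsewhere. Then $g\le u'\le u$, and so $\Psi_\lambda u'\le u$.

Let $(s,\sigma)$ attain $M=\max_{s\in C,\,\sigma}K_\lambda u'(s,\sigma)$. If it is an exit, then $M\le K_\lambda u(s,\sigma)\le c$. Otherwise, let $a$ be the first action of $\sigma$, and let $\sigma^o$ be its continuation after the signal $o$. All successors of $(s,a)$ lie in $C$, so
$$M=\sum_{s',o}P(s',o\mid s,a)\big[\lambda u'(s')+(1-\lambda)K_\lambda u'(s',\sigma^o)\big]\le\lambda c+(1-\lambda)M.$$
Again $M\le c$. Thus $u'$ satisfies (3), and minimality gives $u\le u'$. ∎

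### C.2 Proof of Lemma 5.2

**Safe actions.** A plan is *$Y$-safe at $s$* if, started from $s$, it keeps $s_2,s_3,\dots$ in $Y$ almost surely. An action is $Y$-safe at $s$ if it begins such a plan.

Safety is decided by the usual subset construction. Let ${\rm post}(D,a,o)$ be the set of states that can follow a state of $D$ under action $a$ with signal $o$. Let $\mathcal G_0$ consist of all subsets of $Y$, and put
$$\mathcal G_{i+1}=\{D\in\mathcal G_0:\ \exists a\ \forall o,\ {\rm post}(D,a,o)\in\mathcal G_i\}.$$
Then $D\in\mathcal G_i$ exactly when a single plan keeps the current state and the next $i$ states in $Y$ from every state of $D$. These families decrease and contain the empty set, so they are constant from $i=2^S-1$ on. Hence $a$ is $Y$-safe at $s$ exactly when ${\rm post}(\{s\},a,o)\in\mathcal G_{2^S-1}$ for all $o$.

If $a$ is not safe, then every plan that begins with $a$ has some $t\le2^S$ with $\mathbb P(s_{t+1}\notin Y)\ge p^t$. Therefore
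$$K_{1/2}\mathbf 1_{\mathcal S\setminus Y}(s,\sigma)\ge\beta\quad\text{if the first action of }\sigma\text{ is not }Y\text{-safe at }s.\tag{6}$$

**Item 1.** Set $Y_0=\mathcal S$. Let $Y_{j+1}$ consist of the states in $Y_j$ that have a path of positive probability to $F$, possibly empty, along which each action is $Y_j$-safe at the state where it is used. These sets decrease and contain $F$. Let $Y(F)$ be the set at which they stabilize.

At each observed state of $Y(F)\setminus F$, use a $Y(F)$-safe plan whose first action begins a shortest such path. The observed states stay in $Y(F)$, and each epoch reduces the distance to $F$ with probability at least $\lambda p$. So $F$ is observed almost surely.

For the other states, it suffices by monotonicity to treat $u=U_{1/2}\mathbf 1_F$. We show by induction that $u\le1-\beta^j$ on each nonempty set $C=Y_j\setminus Y_{j+1}$.

The first action of an exit of $C$ is not $Y_j$-safe. Otherwise it would have a successor in $Y_{j+1}$, and its starting state would belong to $Y_{j+1}$. For $j=0$, every action is safe, so there are no exits, and Lemma 5.1 gives $u=0$ on $C$. For $j\ge1$, the induction hypothesis gives $u\le1-\beta^{j-1}$ outside $Y_j$. By (6), every exit has $K_{1/2}u\le1-\beta^j$, and Lemma 5.1 completes the step. Only indices $j\le S-1$ occur, which proves item 1.

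**Item 2.** Homogeneity and the minimality in (3) give
$$U_\lambda g\ge\Big(\min_FU_\lambda g\Big)\,U_\lambda\mathbf 1_F.\tag{7}$$
So $s\in Y(\{s'\})$ implies $U_\lambda g(s)\ge U_\lambda g(s')$ for every $g$. Taking $g$ to be an indicator shows that $\sim$ is transitive. The same implication shows that $U_\lambda g$ is constant on classes.

If $s'$ belongs to a class $C'$, then $U_\lambda\mathbf 1_{\{s'\}}=1$ on $C'$. By minimality and monotonicity,
$$U_\lambda\mathbf 1_{C'}=U_\lambda\mathbf 1_{\{s'\}}.\tag{8}$$
The claim about distinct classes now follows from item 1.

**Item 3.** Let $(s,\sigma)$ be an exit of a class $C$. Let $a$ be its first action, and let $y\notin C$ be a successor of $(s,a)$.

We first show that $a$ is not $Y(C)$-safe at $s$. Suppose it begins a safe plan $\sigma'$. Then $y\in Y(C)$, which equals $Y(\{s\})$ by (8). Let $u=U_{1/2}\mathbf 1_{\{y\}}$, and let $\alpha$ be its value on $C$. By (7), $u\ge\alpha$ on $Y(C)$. Since $u(y)=1$,
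$$\alpha\ge K_{1/2}u(s,\sigma')\ge\alpha+(1-\alpha)p/2.$$
Hence $\alpha=1$ and $y\sim s$, a contradiction.

Now follow $\sigma$ forever from $s$ at rate $1/2$. By (6) and item 1, the probability of ever observing a state of $C$ after time 1 is at most
$$K_{1/2}(U_{1/2}\mathbf 1_C)(s,\sigma)\le1-\beta\cdot\beta^{S-1}=1-\delta.$$
Mark each of these later observations independently with probability $2\lambda$. The first marked observation lies in $C$ with probability $K_\lambda\mathbf 1_C(s,\sigma)$, which is therefore at most $1-\delta$. ∎

### C.3 Proof of Proposition 5.3

Write $u=U_\lambda g$ and $W^n=W^n[\Psi_\lambda,g]$. Both are constant on classes. Since $u$ satisfies (3), induction gives $W^n\le u$.

**A chain on the classes.** Call a class $C$ *terminal* if $u(C)=\max_Cg$. For every other class, Lemma 5.1 and (3) provide an exit $(s_C,\sigma_C)$ with $K_\lambda u(s_C,\sigma_C)=u(C)$.

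Let $(\xi_j)_{j\ge0}$ be the Markov chain on classes in which terminal classes are absorbing and the other rows are
$$\Lambda(C,C')=K_\lambda\mathbf 1_{C'}(s_C,\sigma_C).$$
Then $u(\xi_j)$ is a martingale. Induction on $n$ in the definition of $W^n$ gives
$$W^n(C)\ge\mathbb E_C\big[u(\xi_{n-1})\,\mathbf 1\{\xi_{n-1}\text{ is terminal}\}\big].$$
Let $\tau$ be the first time the chain is in a terminal class. We obtain
$$u(C)-W^n(C)\le\mathbb P_C(\tau\ge n)\le\mathbb E_C[\tau]/n.\tag{9}$$

**Bounding the absorption time.** For any class $C'$, the function $U_\lambda\mathbf 1_{C'}$ is constant on classes, equals one on $C'$, and is a supermartingale along $\xi$. It therefore bounds the probability that $\xi$ hits $C'$.

Fix a nonterminal class $C$, and let $\zeta$ be the probability that the chain started at $C$ never returns to it. By Lemma 5.2(3), some class $C'\ne C$ has $\Lambda(C,C')\ge\delta/S$. By Lemma 5.2(2), one of two cases holds.

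- From $C'$, the chain avoids $C$ forever with probability at least $\delta$. Then $\zeta\ge\delta^2/S$.
- From $C$, the chain avoids $C'$ forever with probability $x\ge\delta$. It returns to $C$ before visiting $C'$ with probability at most $1-\delta/S$. Hence $x\le\zeta+(1-\delta/S)x$, and again $\zeta\ge\delta^2/S$.

Each nonterminal class is thus visited at most $S/\delta^2$ times in expectation, from any starting class. So $\mathbb E_C[\tau]\le S^2/\delta^2$, and (9) finishes the proof. ∎

### C.4 Proof of Theorem 5.4

**Each step is effective.** A plan in $\Sigma_m$ induces a finite Markov chain with rational entries. Its long-run averages are found by linear algebra, so $\underline v$ can be computed exactly.

Truncating the series in $g_\lambda$ and $\Psi_\lambda$ after $t$ terms changes them by at most $(1-\lambda)^t$ on $[0,1]^{\mathcal S}$, and leaves a finite maximization. By nonexpansiveness, these errors at most add over the $n$ iterations. So $\overline v$ can be computed as well.

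**The algorithm halts.** Suppose nonexpansive operators $\Phi_m$ converge pointwise to $\Phi$, and payoffs $f_m$ converge to $f$. Induction on $n$ shows that $W^n[\Phi_m,f_m]\to W^n[\Phi,f]$. By (2), the three sequences
$$W^n[\Psi^{(m)},g^{(m)}],\qquad W^n[\Psi_{1/m},g_{1/m}],\qquad W^n[\Psi_{1/m},g_0]$$
all converge to $W^n[\Psi_0,g_0]$. The first converges from below. In particular, the stopping test eventually succeeds.

**The output is correct.** By Propositions 5.3 and 3.3, the third sequence at $s_1$ is at most $V_{\rm miss}(1/m)$. Passing to the limit gives
$$\underline v\le W^n[\Psi_0,g_0](s_1)\le V_{\rm miss}(0^+).$$
For $\lambda\le1/m$, the same propositions give
$$V_{\rm miss}(\lambda)\le V_{\rm miss}(1/m)\le W^n[\Psi_{1/m},g_{1/m}](s_1)+\frac{S^2}{\delta^2n}\le\overline v+\frac\epsilon3.$$
At termination the right-hand side is at most $\underline v+\epsilon$. This proves item 1.

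**Continuity.** Fix a kernel $P_0$ and $\epsilon>0$, and consider nearby kernels with the same support. They have the same classes, and their positive entries are bounded below. So one value of $n$ gives, for all of them and all $m\ge2$,
$$W^n[\Psi^{(m)},g^{(m)}](s_1)\le V_{\rm miss}(0^+)\le W^n[\Psi_{1/m},g_{1/m}](s_1)+\epsilon.$$

The left side is continuous in $P$. Indeed, on a fixed support, the absorption probabilities and stationary laws of a finite chain are unique solutions of linear systems. The right side is continuous as a uniform limit of its truncations.

Choose $m$ so that the two sides differ by less than $2\epsilon$ at $P_0$. In a small enough neighborhood of $P_0$, the value $V_{\rm miss}(0^+)$ then stays in an interval of length $3\epsilon$. Since $\epsilon$ was arbitrary, item 2 follows. ∎
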